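\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tv}[1]{\|#1\|_{\rm TV}}
\newcommand{\Prank}{\Pi_{\rm rank}}

\title{\Large When an unknown transformation is free in\\ high-dimensional Bayesian linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-15mm}

\begin{abstract}
A response is often transformed and then analyzed as if the transformation had been known. We determine when this can reproduce the entire posterior distribution of the regression coefficients. The model is linear, with Gaussian errors, an arbitrary increasing transformation, and a Zellner prior of fixed signal-to-noise ratio. The number of covariates satisfies $p\to\infty$ and $p\le n/\log^8 n$, and all leverages are $O(p/n)$. Distances are in total variation, averaged over the prior and the data. We prove that the rank-likelihood posterior merges with the posterior of an oracle, who knows the transformation up to location and scale, if and only if the hat matrix satisfies $n^{-1}\sum_i(nH_{ii}/p-1)^2\to0$ and $n^2p^{-3}\sum_{i,j}H_{ij}^4\to0$. When these conditions hold, about $\log n$ rounds of sorting and least squares give independent, asymptotically exact posterior draws. When they fail, no procedure matches the oracle for all transformations. We also locate a phase transition for the sampler of Kowal and Wu that computes the latent marginal distribution from the prior. For designs with i.i.d.\ bounded entries and $p=\lfloor n^\gamma\rfloor$, that sampler is asymptotically exact if $1/3<\gamma<1$. If the entries are skewed and $0<\gamma<1/3$, it is asymptotically singular to the exact posterior.
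\end{abstract}

\section{Introduction}

Since Box and Cox (1964), it has been routine to choose a transformation from the data and then to treat it as known. The validity of this practice has long been disputed. Bickel and Doksum (1981) showed that estimating the transformation can greatly inflate the variances of the coefficients. Box and Cox (1982) replied that coefficients have meaning only relative to a scale, and Chen et al.\ (2002) accordingly studied their ratios to the error standard deviation. We ask when these ratios can be inferred at no cost if the transformation is completely unknown.

The model is
\begin{equation}\label{model}
g(y_i)=z_i,\qquad z=X\theta+\epsilon,\qquad \epsilon\sim N(0,I_n),
\end{equation}
where $g$ is an increasing bijection from an interval onto $\R$. The $n\times p$ design $X$ has full rank and centered columns, and $H=X(X^\top X)^{-1}X^\top$ is its hat matrix. We use the Zellner prior
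\begin{equation}\label{prior}
\theta\sim N\{0,\psi(X^\top X)^{-1}\},\qquad \psi=\tau n/p,
\end{equation}
where the signal-to-noise ratio $\tau>0$ is fixed.

Kowal and Wu (2025) proposed a Monte Carlo sampler for \eqref{model}. It draws $g$ by matching a Bayesian bootstrap of the responses to the marginal distribution of $z$, and then runs an ordinary Bayesian regression with free location and scale. The draw of $g$ does not use the exact likelihood, and the marginal distribution of $z$ depends on the unknown $\theta$. They proved consistency when a consistent approximation is substituted for $\theta$. They also found in simulations that substituting the \emph{prior} works about equally well, a case their theorem does not cover. This raises two questions. Can matching marginals deliver the actual posterior of $\theta$? When can the prior stand in for the data?

In high dimensions, the answer to the first question depends on two summaries of the design:
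\begin{equation}\label{indices}
\nu=\frac1n\sum_{i}\Big(\frac{nH_{ii}}p-1\Big)^2,\qquad
\eta=\frac{n^2}{p^3}\sum_{i,j}H_{ij}^4 .
\end{equation}
The first measures imbalance of the leverages. The second measures the tendency of the rows to cluster along common directions. Suppose that $p\to\infty$, $p\le n/\log^8n$ and $\max_iH_{ii}=O(p/n)$. We show that the posterior of the whole vector $\theta$ is asymptotically unaffected by ignorance of the shape of $g$ if and only if $\nu\to0$ and $\eta\to0$. The comparison is in total variation, on average under \eqref{model}--\eqref{prior}. In this case we call the transformation \emph{free}.

\begin{example}
In a one-way layout with $p+1$ equal groups, $\nu=0$ and $\eta\to1$. The transformation is not free. Indeed, a nonlinear function of the group means is another vector of group means.
\end{example}

\begin{example}
For the main effects of a two-level orthogonal array of strength four, $\nu=0$ and $\eta=(3p-2)/p^2$. The transformation is free as soon as $p\to\infty$, however slowly, although the design is deterministic and binary.
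\end{example}

Earlier efficiency theory for \eqref{model} mostly concerns fixed $p$. Pettitt (1982) proposed inference from the likelihood of the ranks. Bickel and Ritov (1997) showed that the ranks attain the semiparametric information bound, and Hoff and Basu (2026) give an analogue for binary responses together with a Gibbs sampler. These results compare the ranks with the observed responses, whereas we compare them with the latent $z$. The latter comparison is known to be favorable near $\theta=0$ (Doksum, 1987; Hoff and Basu, 2026) and in Gaussian copula models of fixed dimension (Klaassen and Wellner, 1997; Hoff et al., 2014). Mai et al.\ (2023) prove uniform consistency of normal scores in high dimensions.

Our argument builds on two ideas from dimension reduction. For Gaussian or elliptical covariates, least squares finds the direction of $\theta$ even under a wrong link (Brillinger, 1982; Li and Duan, 1989). Further, under suitable conditions, most projections of a high-dimensional distribution are nearly Gaussian and have nearly linear conditional means (Diaconis and Freedman, 1984; Hall and Li, 1993; Leeb, 2013). Together these make the bias small relative to the signal. Agreement of posteriors requires much more: the fitted vector, whose length is of order $\sqrt n$, must be reproduced with error $o(1)$. To our knowledge, neither this conclusion nor its converse has been established for general designs of growing dimension.

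Section~\ref{methods} describes the posteriors and adds a refitting step to the sampler of Kowal and Wu. Section~\ref{theory} states the characterization and a version for fixed $\theta$. It also answers the second question for designs with i.i.d.\ bounded, skewed entries, where the critical dimension is $n^{1/3}$. Section~\ref{disc} discusses limitations. All proofs are in the supplementary material that follows.

\section{Methods}\label{methods}

\subsection{The oracle and the rank-likelihood posterior}

Write $|\cdot|$ for the Euclidean norm, $w^c$ for the centered version of $w\in\R^n$, $N=n-1$, and $R=I-H-\one\one^\top/n$. The residual standard deviation and the standardized fit of a working response $w$ are
\[
\hat\sigma(w)=|Rw|/\sqrt{N-p},\qquad \hat\mu(w)=Hw/\hat\sigma(w).
\]
Let $\Pi_w$ be the posterior of $\theta$ in the model $w=\alpha\one+\sigma(X\theta+\epsilon)$, under \eqref{prior} and the invariant prior $d\alpha\,d\sigma/\sigma$. By conjugacy, a draw from $\Pi_w$ is given by
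\begin{equation}\label{conj}
X\theta^*=\frac{\omega\,\chi_N\,\hat\mu(w)}{\{N-p+(1-\omega)|\hat\mu(w)|^2\}^{1/2}}+\omega^{1/2}H\xi,
\qquad \omega=\frac{\psi}{1+\psi},
\end{equation}
where $\chi_N$ is a chi variable with $N$ degrees of freedom, independent of $\xi\sim N(0,I)$.

We call $\Pi_z$ the \emph{oracle posterior}. It is available to anyone who knows $g$ up to location and scale. It is also the conditional law of $\theta$ given $z^c/|z^c|$, because the Mahalanobis length of $z^c$ under \eqref{model}--\eqref{prior} is a $\chi_N$ variable independent of its direction. The \emph{rank-likelihood posterior} $\Prank$ is the conditional law of $\theta$ given the ranks of $y$. It is exact whatever $g$ may be, and
\begin{equation}\label{tower}
\Prank=\E(\Pi_z\mid\text{ranks of }y).
\end{equation}

\subsection{Monte Carlo sampling with refitting}

The prior predictive marginal distribution of the latent responses is
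\[
F_Z(t)=\frac1n\sum_i\Phi(t/\sigma_i),\qquad \sigma_i^2=1+\psi H_{ii}.
\]

\begin{algorithm}[One posterior draw with $J$ refits]\label{alg}\mbox{}
\begin{enumerate}
\item Draw $(\alpha_1,\ldots,\alpha_n)\sim\text{Dirichlet}(1,\ldots,1)$ and set
\[
w^{(0)}_i=F_Z^{-1}\Big\{\frac n{n+1}\sum_l\alpha_lI(y_l\le y_i)\Big\}.
\]
\item Draw $\epsilon'\sim N(0,I)$. For $j=1,\ldots,J$, let $w^{(j)}$ consist of the entries of $\hat\mu(w^{(j-1)})+(I-H)\epsilon'$, rearranged to have the same ranks as $y$.
\item Draw $\theta^*$ from \eqref{conj} with $w=w^{(J)}$.
\end{enumerate}
\end{algorithm}

Let $Q_J$ be the law of $\theta^*$ given $y$. It depends on $y$ only through the ranks, and repeated runs give independent draws. After one QR decomposition, each refit costs $O(np+n\log n)$ operations.

With $J=0$, this is the prior-based sampler of Kowal and Wu (2025) for fixed covariates. We use the invariant prior in their location-scale adjustment and report coefficients in units of the error standard deviation. Updating the latent marginal from a fitted regression is also part of their method, and goes back at least to Cuzick (1988). The particular update in Step 2 is chosen because $Hz+(I-H)\epsilon'$ has exactly the law of $z$ given $\theta$. Hence the estimation error $H\epsilon$, although of length about $\sqrt p$, does not bias the marginal.

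\section{Theory}\label{theory}

Limits are taken as $n\to\infty$, with $p$ and $X$ depending on $n$. Unless $\theta$ is declared fixed, expectations are under \eqref{model}--\eqref{prior}.

\begin{theorem}\label{main}
Suppose that the designs are deterministic and that
\begin{itemize}
\item[(1.1)] $p\to\infty$ and $p\le n/\log^8n$; and
\item[(1.2)] $\max_iH_{ii}\le C_0p/n$ for a constant $C_0$.
\end{itemize}
Let $J=\lceil\log n\rceil$. Then the following are equivalent:
\begin{itemize}
\item[(a)] $\nu\to0$ and $\eta\to0$;
\item[(b)] $\E\tv{Q_J-\Pi_z}\to0$;
\item[(c)] $\E\tv{\Prank-\Pi_z}\to0$;
\item[(d)] there are probability kernels $Q(\cdot\mid y)$ with $\sup_g\E\tv{Q(\cdot\mid y)-\Pi_z}\to0$.
\end{itemize}
In that case $\E\tv{Q_J-\Prank}\to0$.
\end{theorem}

The quantities in (a) can be computed before the responses are collected. No distribution is assumed for the covariates, and no smoothness for $g$. Necessity is not an artifact of using ranks, or of the size of the class of transformations. The proof shows that when (a) fails, (d) fails even if $g$ is known to be one of two analytic functions.

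Algorithm~\ref{alg} also reproduces fully Bayesian analyses that put a prior on $g$.

\begin{corollary}\label{allpriors}
Assume (1.1), (1.2) and (a), and let $J=\lceil\log n\rceil$. Let $g=\lambda g_0$, where $g_0$ has any proper prior, possibly depending on $n$, and the scale $\lambda>0$ has a fixed Lebesgue density. Suppose that $\lambda$, $g_0$ and $(\theta,\epsilon)$ are independent. Then the exact posterior of $\theta$ satisfies $\E\tv{\Pi(\cdot\mid y)-Q_J}\to0$, where the expectation includes the prior on $g$.
\end{corollary}

The positive part of Theorem~\ref{main} rests on a result for fixed $\theta$. Put $\mu=X\theta$ and $s^2=1+|\mu|^2/n$. With $\phi$ the standard normal density, define
\[
\varphi_t=\{\phi(t-\mu_i)\}_{i=1}^n,\qquad
f_\theta(t)=\frac1n\sum_i\phi(t-\mu_i),\qquad
m(t)=\frac{H\varphi_t}{nf_\theta(t)}.
\]
Thus $m(t)$ is the mean of a randomly chosen column of $H$, given that its latent response equals $t$. Up to scaling, it is the inverse regression curve of Li (1991) for the whitened design. Its departure from the least squares line is
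\[
a(t)=m(t)-\frac{t\mu}{ns^2},\qquad \Lambda=n\int|a(t)|^2f_\theta(t)\,dt.
\]

\begin{theorem}\label{fixed}
Let $X$ and $\theta$ be deterministic, with $p$ bounded or not. Suppose that, for a constant $C_0$,
\begin{itemize}
\item[(2.1)] $\max_iH_{ii}\le C_0/\log^8n$;
\item[(2.2)] $|\mu|^2\le C_0n$ and $\max_i|\mu_i|\le C_0\sqrt{\log n}$;
\item[(2.3)] $\Lambda\to0$; and
\item[(2.4)] Step 2 starts from a vector $w^{(0)}$ with the ranks of $y$, whose empirical distribution converges in probability, in the Wasserstein distance $W_2$, to a fixed nondegenerate normal law.
\end{itemize}
Then, for $J=\lceil\log n\rceil$, both $|\hat\mu(w^{(J)})-\hat\mu(z)|$ and $\tv{\Pi_{w^{(J)}}-\Pi_z}$ tend to zero in probability.
\end{theorem}

Normal scores always satisfy (2.4). The $t$-statistic for any linear combination of the coefficients is the inner product of $\hat\mu$ with a unit vector. Theorem~\ref{fixed} therefore recovers all of the oracle's $t$-statistics simultaneously, with vanishing error.

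Lastly, we ask when the refits can be omitted.

\begin{theorem}\label{phase}
Let $X^0$ have i.i.d.\ entries from a fixed bounded distribution with mean zero, variance one and third moment $\kappa_3$. Let $X$ be obtained by centering its columns and multiplying on the right by any invertible matrix. Let $p=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, and let expectations include the design. Then $\E\tv{\Prank-\Pi_z}\to0$, and
\begin{itemize}
\item[(i)] if $\gamma>1/3$, then $\E\tv{Q_0-\Prank}\to0$;
\item[(ii)] if $\gamma<1/3$ and $\kappa_3\ne0$, then $\E\tv{Q_0-\Prank}\to1$.
\end{itemize}
\end{theorem}

Thus the prior-based sampler can fail because there are too \emph{few} covariates. The exponent arises as follows. After the location-scale adjustment, the latent marginal at a typical $\theta$ differs from $F_Z$ by order $1/p$. This is the rate of normal approximation for typical weighted sums (Klartag and Sodin, 2012). Near-linearity of the inverse regression lets only a fraction $p^{-1/2}$ of this error reach the fit. The fit then moves by about $\sqrt n\,p^{-3/2}$ posterior standard deviations.

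\section{Discussion}\label{disc}

Under (1.1)--(1.2), the hat matrix decides whether an unknown transformation affects the posterior of the standardized coefficients. When it does not, matching marginals is asymptotically exact and no Markov chain is needed. For designs with i.i.d.\ bounded entries and $1/3<\gamma<1$, even the preliminary fit can be dropped.

The results have several limits. They concern $\theta$, and we make no claim that the sampled transformations follow the exact posterior of $g$. The errors are Gaussian and $\tau$ is fixed, so the choice $\psi=n$ in the simulations of Kowal and Wu is not covered when $p$ grows. Theorems~\ref{main} and~\ref{phase} are averages over the prior. An atypical $\theta$, such as one supported on a single binary covariate, need not satisfy (2.3). We have not optimized the power of the logarithm in (1.1), or determined the threshold for $Q_0$ when $\kappa_3=0$.

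\appendix
\section*{Supplementary material}

\section{Preliminary lemmas}

Throughout, $n$ is large and $T=\sqrt{\log n}$. Positive constants $c,C$ may change between uses and depend only on the constants and fixed distributions in the assumptions. We write $h=\max_iH_{ii}$, $K=\psi H$, and $\phi_v$ for the $N(0,v)$ density. Note that $p/n\le h$, so $p=o(n)$ in every theorem. Matrix norms are operator norms unless marked $F$ for Frobenius. For $x\in\R^n$, let $x^\uparrow$ be its increasing rearrangement and $P_x$ its empirical distribution. Then
\[
nW_2^2(P_x,P_{x'})=|x^\uparrow-x'^\uparrow|^2\le|x-x'|^2 .
\]
We use three standard inequalities.
\begin{itemize}
\item[(F1)] If $\xi\sim N(0,S)$, then $\Var G(\xi)\le\|S\|\,\E|\nabla G(\xi)|^2$ (Poincar\'e).
\item[(F2)] A smooth density $f$ satisfies $W_2^2(f,\phi_v)\le2v\,\mathrm{KL}(f\|\phi_v)$ (Talagrand, 1996). The divergence is at most $\int(f-\phi_v)^2/\phi_v$, and at most $(v/2)\int(f'/f+t/v)^2f$ (Gross, 1975).
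\item[(F3)] Let $Y_i$ be independent centered $d_1\times d_2$ matrices with $\|Y_i\|\le B$. If $\|\sum\E Y_iY_i^\top\|$ and $\|\sum\E Y_i^\top Y_i\|$ are at most $v$, then $\|\sum Y_i\|\ge x$ with probability at most $(d_1+d_2)\exp\{-x^2/(2v+2Bx/3)\}$ (Tropp, 2012, Theorem 1.6).
\end{itemize}

The first two lemmas reduce distances between posteriors to Euclidean geometry.

\begin{lemma}\label{tvlem}
Let $D=|\hat\mu(w)-\hat\mu(w')|$. Then $\tv{\Pi_w-\Pi_{w'}}\le D$. Suppose also that both fits have norm at most $C\sqrt n$. Then the posterior covariances of $X\theta$ have norm at most $C$, the posterior means $\bar\mu$ of $X\theta$ satisfy
\begin{equation}\label{means}
|\bar\mu(w)-\bar\mu(w')-\{\hat\mu(w)-\hat\mu(w')\}|\le CDp/n,
\end{equation}
and $\tv{\Pi_w-\Pi_{w'}}\ge D^2/(D^2+C)$.
\end{lemma}

\begin{proof}
The map $x\mapsto x\{N-p+(1-\omega)|x|^2\}^{-1/2}$ is $(N-p)^{-1/2}$-Lipschitz. Conditioning on $\chi_N$ in \eqref{conj} bounds the distance by $D\,\E\chi_N/\{2\pi(N-p)\}^{1/2}\le D$.

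On the ball $|x|\le C\sqrt n$, the Jacobian of this map is $(N-p)^{-1/2}\{I+O(p/n)\}$, because $1-\omega=O(p/n)$. This gives \eqref{means}. The covariance bound follows from $\Var\chi_N\le1$. Finally, let $P,P'$ be laws on $\R$ with variances at most $v$, whose means are $\Delta$ apart and have midpoint $x_0$. Cauchy--Schwarz applied to $\int(x-x_0)\,d(P-P')$ gives $\Delta^2\le(4v+\Delta^2)\tv{P-P'}$. Apply this along $\bar\mu(w)-\bar\mu(w')$.
\end{proof}

For $d\in\R^n$, let $d^\perp$ be its least squares residual on $\one$ and $z$.

\begin{lemma}\label{linear}
Suppose $|z|\le C\sqrt n$ and $\hat\sigma(z)\ge1/2$, and put $M_z=I+Hz(Hz)^\top/|Rz|^2$. Then $I\preceq M_z\preceq CI$ and, for $|d|\le c\sqrt n$,
\[
\hat\sigma(z)\{\hat\mu(z+d)-\hat\mu(z)\}=M_zHd^\perp+O(|d|^2/\sqrt n).
\]
\end{lemma}

\begin{proof}
We have $|z^c|\ge|Rz|\ge c\sqrt n$, which bounds $M_z$. Also $(z+d)^c=(1+\alpha)z^c+d^\perp$ with $|\alpha|\le C|d|/\sqrt n$. Hence $\hat\mu(z+d)=\hat\mu(z+\delta)$, where $\delta=d^\perp/(1+\alpha)=d^\perp+O(|d|^2/\sqrt n)$. Since $\delta$ is orthogonal to $\one$ and $z$,
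\[
|R(z+\delta)|^2=|Rz|^2-2\langle Hz,H\delta\rangle+|R\delta|^2 .
\]
So $\hat\sigma(z)/\hat\sigma(z+\delta)=1+\langle Hz,H\delta\rangle/|Rz|^2+O(|\delta|^2/n)$. Multiply by $Hz+H\delta$.
\end{proof}

The conditions on $z$ in Lemma~\ref{linear} hold with probability tending to one in every application below. The next two lemmas control order statistics; see Bobkov and Ledoux (2019) for the i.i.d.\ theory.

\begin{lemma}\label{order}
Let $z_1,\ldots,z_n$ be independent. Suppose either that $z_i\sim N(\mu_i,1)$ with $\max|\mu_i|\le CT$, or that $z_i\sim F_Z$ and (1.2) holds. If $\bar F$ is their average distribution, then
\[
\sum_r\Var z^\uparrow_r\le CT^3,\qquad n\,\E W_2^2(P_z,\bar F)\le CT^3 .
\]
\end{lemma}

\begin{proof}
Let $z'$ be an independent copy. By convexity of $W_2^2$, it suffices to show $\E|z^\uparrow-z'^\uparrow|^2\le CT^3$. Choose $\mathcal I=[-C_1T,C_1T]$ so that clipping the entries to $\mathcal I$ moves $z$ by at most one in mean square.

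The distribution functions and densities of the $z_i$ satisfy $F_i(1-F_i)\le Cf_i$, by Mills' ratio, and $|f_i'|\le CTf_i$ on $\mathcal I$. Put $G=\sum_iF_i$. For $x<t$ in $\mathcal I$, the second property gives
\[
G(t)-G(x)\ge c\{G'(x)+G'(t)\}\min(t-x,1/T).
\]
Let $Y_{x,t}=\#\{i:z_i\le x\}-\#\{i:z_i'\le t\}$. Its mean is $G(x)-G(t)$, and by the first property its variance is at most $C\{G'(x)+G'(t)\}$. Since $(u-\Delta)_+\le u^2/(4\Delta)$ for $\Delta>0$,
\[
\E(Y_{x,t})_+\le C\min\{n,\;T+(t-x)^{-1}\}.
\]
For the clipped vectors, $\sum_r(z'^\uparrow_r-z^\uparrow_r)_+^2=2\iint(Y_{x,t})_+\,dx\,dt$, with the integral over $x<t$ in $\mathcal I$. Its expectation is at most $C(T^3+T\log n)\le CT^3$. Negative parts are symmetric.
\end{proof}

\begin{lemma}\label{boot}
Under (1.2), the sorted vector from Step 1 can be coupled to within Euclidean distance $O_P(1)$ of a sorted i.i.d.\ sample from $F_Z$. Consequently $w=w^{(0)}$ satisfies
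\[
nW_2^2(P_w,F_Z)=O_P(T^3),\quad \max|w_i|=O_P(T),\quad \sum_i(w_i^c)^3=O_P(\sqrt n).
\]
\end{lemma}

\begin{proof}
The sorted entries are $F_Z^{-1}\{nS_r/(n+1)\}$, where $S_1,\ldots,S_{n-1}$ are the order statistics of $n-1$ uniforms and $S_n=1$. If $B\sim\text{Beta}(n,1)$ is independent, then $BS_1,\ldots,BS_n$ are the order statistics of $n$ uniforms. Since $F_Z(1-F_Z)\le CF_Z'$, the derivative of $x\mapsto F_Z^{-1}(xS_r)$ is at most $C/(1-xS_r)$ for $1/2\le x<1$. On $\{B\ge1/2\}$, the squared distance between the two vectors is therefore at most
\[
C\Big(B-\frac n{n+1}\Big)^2\Big\{\sum_{r<n}(1-S_r)^{-2}+(1-B)^{-2}+(n+1)^2\Big\}=O_P(n^{-2})\,O_P(n^2).
\]
The consequences follow from Lemma~\ref{order} and the symmetry and sub-Gaussian tails of $F_Z$.
\end{proof}

The last lemma is the key step. It holds simultaneously for all perturbations $d$, so $d$ may depend on the data in any way. Let $V(d)$ be the sum of the absolute differences between consecutive entries of $d$, listed in increasing order of $z_i$. Let $A$ be the matrix with columns $a(z_1),\ldots,a(z_n)$, so that $\E(\|A\|_F^2\mid\theta)=\Lambda$.

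\begin{lemma}\label{key}
Fix $X$ and $\theta$, and let $\log^2n\le b\le1/h$. With probability tending to one, uniformly in $X$, $\theta$ and $b$, every $d$ orthogonal to $z$ satisfies
\[
|Hd-Ad|\le CTb^{-1/2}|d|+Cb\sqrt h\,V(d).
\]
\end{lemma}

\begin{proof}
Let $u_i$ be the $i$th column of $H$ and $\xi_i=u_i-m(z_i)$. Since $d\perp z$, we have $Hd-Ad=\sum_id_i\xi_i$. Each $m(t)$ is a convex combination of the $u_i$, so $|\xi_i|\le2\sqrt h$.

Partition $\R$ into $L=\lceil n/b\rceil$ intervals of equal $f_\theta$-probability, and let $l(i)$ index the interval containing $z_i$. By Chernoff's bound, with probability tending to one every interval contains between $b/4$ and $2b$ observations.

Consider the $n\times L$ matrix $\Xi=\sum_i\xi_ie_{l(i)}^\top$, where $e_l$ are coordinate vectors. Its summands are independent. It has mean zero, because $\sum_i\{u_i-m(t)\}\phi(t-\mu_i)=0$ for every $t$. Moreover,
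\[
\sum_i\E\xi_i\xi_i^\top=H-n\int mm^\top f_\theta\preceq I,\qquad
\sum_i\E|\xi_i|^2e_{l(i)}e_{l(i)}^\top\preceq4hbI\preceq4I .
\]
Centering the summands leaves $\Xi$ unchanged and can only decrease these second moments. So (F3) gives $\|\Xi\|\le CT$ with probability tending to one.

Let $\bar d\in\R^L$ hold the averages of $d$ over the intervals. Then $|\bar d|\le2b^{-1/2}|d|$ and $\sum_i|d_i-\bar d_{l(i)}|\le2bV(d)$. The result follows from $\sum_id_i\xi_i=\Xi\bar d+\sum_i(d_i-\bar d_{l(i)})\xi_i$.
\end{proof}

\section{Proof of Theorem~\ref{fixed}}

Put $D_j=|\hat\mu(w^{(j)})-\hat\mu(z)|$. By Lemma~\ref{tvlem}, it suffices to show $D_J=o_P(1)$.

\emph{The starting value.} Since $\mu_i\phi(t-\mu_i)=t\phi(t-\mu_i)+\phi'(t-\mu_i)$,
\[
\langle\mu,a(t)\rangle=f_\theta'(t)/f_\theta(t)+t/s^2 .
\]
By (F2), $W_2^2(f_\theta,\phi_{s^2})\le s^4|\mu|^2\Lambda/n\to0$. Lemma~\ref{order} then gives $W_2(P_z,\phi_{s^2})=o_P(1)$. The vectors $w^{(0)}$ and $z$ have the same ranks, so by (2.4) an increasing affine image of $w^{(0)}$ lies within $o_P(\sqrt n)$ of $z$. Lemma~\ref{linear} gives $D_0=o_P(\sqrt n)$.

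\emph{The sorting noise.} Let $z'=Hz+(I-H)\epsilon'$, which has the same law as $z$. Let $d^0$ be $z'^\uparrow-z^\uparrow$, with its $r$th entry assigned to the observation of rank $r$. Lemma~\ref{order} gives $|d^0|=O_P(T^{3/2})$. We need two sharper facts:
\begin{equation}\label{sharp}
|d^0-(d^0)^\perp|=O_P(1),\qquad |Ad^0|=o_P(1).
\end{equation}
For the first, both $\langle\one,d^0\rangle=\sum_i(z_i'-z_i)$ and $2\langle z,d^0\rangle=|z'|^2-|z|^2-|d^0|^2$ are $O_P(\sqrt n)$. The Gram matrix of $\one/\sqrt n$ and $z/\sqrt n$ has an inverse of size $O_P(1)$, which gives the claim.

For the second, let $A^\uparrow$ have columns $a(z^\uparrow_r)$, and let $\bar A=\E A^\uparrow$. Then $Ad^0=A^\uparrow(z'^\uparrow-z^\uparrow)$ and $\|\bar A\|_F^2\le\Lambda$. Sorting is a contraction, so (F1) applied to each row of $\bar A$ gives $\E|\bar A(z^\uparrow-\E z^\uparrow)|^2\le\Lambda$. The same holds for $z'$.

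Next, $m'(t)$ is the covariance of $u_i$ and $\mu_i$ when $i$ is drawn with probability proportional to $\phi(t-\mu_i)$. Hence $|a'(t)|\le CT\sqrt h$, and Lemma~\ref{order} gives $\E\|A^\uparrow-\bar A\|_F^2\le ChT^5$. Therefore
\[
|Ad^0|=O_P(\sqrt\Lambda+\sqrt h\,T^4)=o_P(1).
\]

\emph{Contraction.} Write $w^{(j)}-z=d=d^0+d^1$. Because sorting is a contraction,
\[
|d^1|\le|\hat\mu(w^{(j-1)})-Hz|\le D_{j-1}+|\hat\mu(z)-Hz|,
\]
and the last term is $O_P(1)$. Suppose $D_{j-1}\le c\sqrt n$. Up to a constant vector, $d^\perp$ is $w^{(j)}$ minus a bounded multiple of $z$. Both are monotone in $z$, so $V(d^\perp)\le C(\max|z_i|+|d|)$. Lemma~\ref{key} with $b=\log^3n$ and (2.1) now give
\[
|Hd^\perp|\le|Ad^0|+\|A\|\{|d^0-(d^0)^\perp|+|d^1|\}+C\,\frac{\max|z_i|+|d^0|+|d^1|}{\log n}.
\]
Here $\|A\|=o_P(1)$ and $\max|z_i|+|d^0|=o_P(\log n)$. By \eqref{sharp} and Lemma~\ref{linear}, there is $\zeta_n=o_P(1)$, not depending on $j$, such that
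\[
D_j\le\zeta_n(1+D_{j-1})+CD_{j-1}^2/\sqrt n\qquad\text{whenever }D_{j-1}\le c\sqrt n .
\]
This holds for all $j$ on one event of probability tending to one. Taking $c$ small, induction gives $D_j\le\zeta_n+D_{j-1}/3$ for all $j$, with probability tending to one. Hence $D_J\le2\zeta_n+3^{-J}\sqrt n=o_P(1)$. \qed

\section{Proofs of Theorem~\ref{main} and Corollary~\ref{allpriors}}

Under the prior, $\mu\sim N(0,K)$, where $\|K\|=\tau n/p$ and $K_{ii}\le C_0\tau$. The diagonal entries of $K$ have average $\tau$ and empirical variance $\tau^2\nu$. Also $|\mu|^2/n\sim\tau\chi_p^2/p$. For fixed $t$, define
\[
c_l(k)=(-\partial_t)^l\phi_{1+k}(t),\qquad \bar f=\phi_{1+\tau}.
\]
Thus $c_l(k)$ is the mean of the $l$th derivative of $x\mapsto\phi(t-x)$ under $N(0,k)$, and $\partial_kc_l=c_{l+2}/2$.

\subsection{Sufficiency}

We first show that (a) implies $\E\Lambda\to0$. Write $\Lambda=\int\ell(t)\,dt$, where
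\[
\ell(t)=\frac{|H\varphi_t-tf_\theta(t)\mu/s^2|^2}{nf_\theta(t)}\le\frac{2|H\varphi_t|^2}{nf_\theta(t)}+2t^2f_\theta(t).
\]
The bounds $|H\varphi_t|^2\le|\varphi_t|^2\le nf_\theta(t)$ and $|H\varphi_t|\le\sqrt h\,nf_\theta(t)$ give
\begin{equation}\label{crude}
\frac{|H\varphi_t|^2}{nf_\theta(t)}\le\min\{1,\;C_0pf_\theta(t)\}.
\end{equation}

\emph{Domination.} Let $f_Z=F_Z'=\E f_\theta$. Since $\phi^2+\phi'^2\le C\phi_{3/4}$, and $\phi_{k+3/4}(t)\le Ce^{-ct^2}\phi_{k+1}(t)$ for $0\le k\le C_0\tau$, we have
\[
\E|\varphi_t|^2\le Cne^{-ct^2}f_Z(t),\qquad \Var f_\theta(t)\le Cp^{-1}e^{-ct^2}f_Z(t).
\]
The second bound uses (F1). On the event $f_\theta(t)\ge f_Z(t)/2$, the first bound shows that the left side of \eqref{crude} contributes at most $Ce^{-ct^2}$ in expectation. The complementary event has probability at most $Ce^{-ct^2}/\{pf_Z(t)\}$, and on it \eqref{crude} is at most $C_0pf_Z(t)$. Hence $\E\ell(t)\le Ce^{-ct^2}$.

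\emph{Pointwise convergence.} Fix $t$, and write
\[
\phi(t-\mu_i)=c_0(K_{ii})+c_1(K_{ii})\mu_i+\Delta_i .
\]
With the variances held fixed, the $l$th derivative of $\E\{\phi(t-\mu_i)\phi(t-\mu_j)\}$ with respect to the covariance is $\E\{\phi^{(l)}(t-\mu_i)\phi^{(l)}(t-\mu_j)\}$. Taylor expansion at covariance zero gives $|\E\Delta_i\Delta_j|\le CK_{ij}^2$, including when $i=j$. By Cauchy--Schwarz and $\sum H_{ij}^2=p$,
\[
\E|H\Delta|^2\le C\psi^2\sum_{i,j}|H_{ij}|^3\le Cn\sqrt\eta .
\]
The functions $c_0,c_1$ are Lipschitz in $k$, and $H\one=0$. Therefore
\[
\E|H\varphi_t-c_1(\tau)\mu|^2\le Cn(\nu+\sqrt\eta)=o(n).
\]
Now $c_1(\tau)=t\bar f(t)/(1+\tau)$, while $f_\theta(t)\to\bar f(t)$ and $s^2\to1+\tau$ in probability. So $\ell(t)=o_P(1)$. As $\ell(t)\le2+2t^2$, also $\E\ell(t)\to0$. Dominated convergence gives $\E\Lambda\to0$.

\emph{Conclusion.} With prior probability tending to one, (2.2) holds with a suitable constant and $\Lambda$ lies below a deterministic sequence tending to zero. Condition (2.1) follows from (1.1)--(1.2). Condition (2.4) follows from Lemma~\ref{boot} and $W_2^2(F_Z,\bar f)\le\tau^2\nu$. Theorem~\ref{fixed} holds along every such sequence of values of $\theta$, and hence uniformly over them. Averaging over $\theta$ and the randomness of the algorithm proves (b).

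Since $Q_J$ is a function of the ranks, \eqref{tower} and convexity give $\E\tv{Q_J-\Prank}\le\E\tv{Q_J-\Pi_z}$. Thus (b) implies both (c) and the last assertion of the theorem. Statement (c) implies (d) by taking $Q=\Prank$.

\subsection{Necessity}

Assume (d). Let $\Psi(t)=t+n^{-1/2}\sin t$, applied to vectors entrywise. Marginally $z\sim N(0,\Sigma)$ with $\Sigma=I+K$. Gaussian integration by parts gives $\E(z^\top\Sigma^{-1}\sin z)=\sum_i\E\cos z_i$. Hence the Kullback--Leibler divergence of the law of $\Psi(z)$ from that of $z$ is
\[
\frac1{2n}\E(\sin z)^\top\Sigma^{-1}\sin z+\sum_i\E\Big\{\frac{\cos z_i}{\sqrt n}-\log\Big(1+\frac{\cos z_i}{\sqrt n}\Big)\Big\}\le\frac32 .
\]
So events of vanishing probability for $z$ have vanishing probability for $\Psi(z)$.

Apply (d) with $g$ the identity. By the preceding remark, $\tv{Q(\cdot\mid\Psi(z))-\Pi_{\Psi(z)}}=o_P(1)$. Applying (d) with $g=\Psi^{-1}$ gives $\tv{Q(\cdot\mid\Psi(z))-\Pi_z}=o_P(1)$. Thus $\tv{\Pi_{\Psi(z)}-\Pi_z}=o_P(1)$. By Lemmas~\ref{tvlem} and~\ref{linear}, the residual $r=(\sin z)^\perp=\sin z-\hat\beta_0\one-\hat\beta_1z$ satisfies
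\begin{equation}\label{resid}
|Hr|=o_P(\sqrt n).
\end{equation}

\emph{The leverages are balanced.} By (F1), the averages over $i$ of $z_i$, $z_i^2$, $\sin z_i$, $z_i\sin z_i$, $\epsilon_iz_i$ and $\epsilon_i\sin z_i$ have variances $O(1/p)$. Put $v_i=\exp(-\sigma_i^2/2)$, and use a bar for averages over $i$. Then $\hat\beta_0=o_P(1)$ and
\[
\hat\beta_1=\overline{\sigma^2v}\big/\overline{\sigma^2}+o_P(1),\qquad
\langle\epsilon,r\rangle/n=\bar v-\hat\beta_1+o_P(1).
\]
On the other hand $\langle z,r\rangle=0$, so $\langle\epsilon,r\rangle=-\langle\mu,Hr\rangle=o_P(n)$ by \eqref{resid}. It follows that
\[
c\nu\le\frac1{2n^2}\sum_{i,j}(\sigma_i^2-\sigma_j^2)(v_j-v_i)=\overline{\sigma^2}\,\bar v-\overline{\sigma^2v}\longrightarrow0 ,
\]
where the inequality uses boundedness of the $\sigma_i^2$.

\emph{The rows do not cluster.} Let $\tilde r_i=\sin z_i-v_iz_i$. Since $\nu\to0$, we have $|\tilde r-r|=o_P(\sqrt n)$, so $|H\tilde r|^2/n=o_P(1)$. This variable is at most $2+2|z|^2/n$, which is bounded in $L^2$. Therefore $\E|H\tilde r|^2=o(n)$. Direct calculation gives
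\[
\E\tilde r_i\tilde r_j=v_iv_j(\sinh\Sigma_{ij}-\Sigma_{ij}).
\]
Each $\Sigma_{ij}$ has the sign of $H_{ij}$ when the latter is nonzero, and $|\Sigma_{ij}|\ge\psi|H_{ij}|$. Hence
\[
\E|H\tilde r|^2=\sum_{i,j}H_{ij}\E\tilde r_i\tilde r_j\ge c\psi^3\sum_{i,j}H_{ij}^4=c\tau^3n\eta .
\]
So $\eta\to0$, which proves (a). \qed

\subsection{Proof of Corollary~\ref{allpriors}}

Given $g_0$, observing $y$ amounts to observing $z/\lambda$, or equivalently
\[
z^c/|z^c|,\qquad \log|z^c|-\log\lambda,\qquad \bar z/|z^c| .
\]
Here $\lambda$, $\bar z\sim N(0,1/n)$ and $(\theta,z^c)$ are independent, and $|z^c|^2/n\to1+\tau$ in probability. Replace $|z^c|$ in the last two statistics by $\{n(1+\tau)\}^{1/2}$. Translations and dilations are continuous in $L^1$, so this changes the joint law of $\theta$ and the three statistics by $o(1)$ in total variation. After the replacement, the last two are independent of $(\theta,z^c)$. Hence $\E\tv{\Pi(\cdot\mid y,g_0)-\Pi_z}\to0$.

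By Theorem~\ref{main}(b), the same holds with $Q_J$ in place of $\Pi_z$. Since $Q_J$ is a function of $y$, averaging over $g_0$ given $y$ proves the claim. \qed

\section{Proof of Theorem~\ref{phase}}

In this section, $U\lesssim W$ means $U\le W\log^Cn$, with probability tending to one if the quantities are random. Put $\varrho=1/p+p/n$. Right multiplication of $X$ only reparametrizes $\theta$, so we take $X$ to be the centered version of $X^0$. Let $x_i$ be the rows of $X^0$.

\subsection{The design}

We claim that
\begin{equation}\label{design}
\max_{i,j}|K_{ij}-\tau I(i=j)|\lesssim p^{-1/2},\qquad \sum_{i,j}H_{ij}^3\lesssim p^2\varrho/n .
\end{equation}
We use Hoeffding's inequality, the Hanson--Wright inequality and the singular value bounds for matrices with independent sub-Gaussian rows (Vershynin, 2018). Let $\tilde x_i=(1,x_i)$ and $G=(\sum_j\tilde x_j\tilde x_j^\top)^{-1}$, and let $G_i$ omit the $i$th term. With probability tending to one, $\|X^\top X/n-I\|\le1/2$ and all $\|G_i\|\le2/n$. By the Sherman--Morrison formula,
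\[
H_{ij}+\frac1n=\frac{\tilde x_i^\top G_i\tilde x_j}{1+\tilde x_i^\top G_i\tilde x_i},\qquad |\tr G_i-\tr G|\le Cp/n^2 .
\]
Condition on all rows but the $i$th. Hoeffding's inequality gives $|\tilde x_i^\top G_i\tilde x_j|\lesssim\sqrt p/n$ for $j\ne i$, and Hanson--Wright gives $|\tilde x_i^\top G_i\tilde x_i-\tr G_i|\lesssim\sqrt p/n$. Both hold uniformly by a union bound. The leverages therefore differ from each other, and so from their average $p/n$, by $\lesssim\sqrt p/n$. This is the first claim.

For the second, $\sum H_{ij}^3$ is the squared Frobenius norm of $\sum_i\{(X^\top X)^{-1/2}(x_i-\bar x)\}^{\otimes3}$. It is thus at most $Cn^{-3}\|\sum_i(x_i-\bar x)^{\otimes3}\|_F^2$. Independence gives $\E\|\sum_ix_i^{\otimes3}\|_F^2\le n^2p\kappa_3^2+Cnp^3$. Centering changes the norm by at most $3|\bar x|\,\|\sum_ix_ix_i^\top\|_F+2n|\bar x|^3=O_P(p\sqrt n)$. This proves \eqref{design}.

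The first claim gives (1.2), $\nu\lesssim1/p$ and $\eta\lesssim\varrho$. Theorem~\ref{main}, applied conditionally on $X$, gives $\E\tv{\Prank-\Pi_z}\to0$. It remains to compare $Q_0$ with $\Pi_z$.

\subsection{Rates for the inverse regression and the marginal}

Condition on a design satisfying \eqref{design}, and put $d=s(1+\tau)^{-1/2}w^{(0)}-z$. We show that, for every $0<\gamma<1$,
\begin{equation}\label{rates}
\Lambda\lesssim\varrho,\qquad |d|^2\lesssim n\varrho/p,\qquad V(d^\perp)+\max_i|d_i^\perp|\lesssim1 .
\end{equation}

Let $|t|\le C_1T$, where $C_1$ is a large constant, and suppress the argument $t$. The Hermite polynomials satisfy $|\mathrm{He}_l(x)|\le(|x|+\sqrt l)^l$. So $|c_l(k)|\le C^{l+1}(T+\sqrt l)^l\bar f$ whenever $|k-\tau|\lesssim p^{-1/2}$. Let $B_l$ be the vector with entries $K_{ii}^{l/2}\mathrm{He}_l(\mu_i/\sqrt{K_{ii}})/l!$. Then $B_0=\one$, $B_1=\mu$, and $\E B_{l,i}B_{l',j}=I(l=l')K_{ij}^l/l!$. The Hermite expansion gives
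\begin{equation}\label{hermite}
\phi(t-\mu_i)=\sum_{l=0}^3c_l(K_{ii})B_{l,i}+\Delta_i,
\end{equation}
where $\E\Delta_i^2\le\E\phi(t-\mu_i)^2\le C\bar f$ and, for $i\ne j$,
\[
|\E\Delta_i\Delta_j|\le\bar f^2\sum_{l\ge4}(CT^2|K_{ij}|)^l\lesssim K_{ij}^4\bar f^2 .
\]

First apply $H$ to \eqref{hermite}. Replacing $c_l(K_{ii})$ by $c_l(\tau)$ costs $\lesssim n\bar f^2/p$ in mean square. We have $HB_0=0$, and $\E|HB_l|^2=\psi^l\sum H_{ij}^{l+1}/l!\lesssim n\varrho$ for $l=2,3$. Since $\sum|H_{ij}K_{ij}|=\tau n$, we also have $\E|H\Delta|^2\lesssim p\bar f+n\bar f^2/p$. Therefore
\begin{equation}\label{first}
\E\Big|H\varphi_t-\frac{t\bar f\mu}{1+\tau}\Big|^2\lesssim n\varrho\bar f^2+p\bar f .
\end{equation}

Next average \eqref{hermite} over $i$. The term $l=0$ differs from $\bar f$ by $\lesssim\bar f/p$, because $\sum_i(K_{ii}-\tau)=0$. For $l=1,2,3$, replacing $c_l(K_{ii})$ by $c_l(\tau)$ costs $\lesssim\bar f^2/p^2$ in mean square, by (F1). The average of $B_1$ is zero, and that of $B_2$ is $(s^2-1-\tau)/2$. The average of $B_3$ has variance $\sum K_{ij}^3/(6n^2)\lesssim\varrho/p$. The average of $\Delta$ has variance $\lesssim\bar f/n+\bar f^2/p^2$. Thus
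\begin{equation}\label{second}
\E\{f_\theta-\bar f-\tfrac12c_2(\tau)(s^2-1-\tau)\}^2\lesssim\varrho\bar f^2/p+\bar f/n .
\end{equation}
In particular, $\E(f_\theta-\bar f)^2\lesssim\bar f^2/p+\bar f/n$.

Now restrict to the event that $\max|\mu_i|\le CT$ and $|s^2-1-\tau|\le Tp^{-1/2}$. Its probability tends to one. On it, $f_\theta(t)\le\phi(0.9t)$ for $|t|>C_1T$. For large $C_1$, this range of $t$ contributes at most $1/n$ to the two integrals below.

Since $a$ is a least squares residual,
\[
\Lambda\le\int\frac{|H\varphi_t-tf_\theta\mu/(1+\tau)|^2}{nf_\theta}\,dt .
\]
Where $f_\theta\ge\bar f/2$, the integrand contributes $\lesssim\varrho$ in expectation, by \eqref{first}--\eqref{second}. The event $f_\theta<\bar f/2$ has probability $\lesssim1/p+1/(n\bar f)$. On it the integrand is $\lesssim\min(1,p\bar f)$ by \eqref{crude}, so the contribution is again $\lesssim\varrho$. Markov's inequality gives $\Lambda\lesssim\varrho$.

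For $|t|\le C_1T$, we have $\phi_{s^2}\ge\bar f/2$, and $\phi_{s^2}$ differs from $\bar f+\frac12c_2(\tau)(s^2-1-\tau)$ by $\lesssim\bar f/p$. By (F2), \eqref{second} and $1/n\le\varrho/p$,
\[
W_2^2(f_\theta,\phi_{s^2})\le C\int\frac{(f_\theta-\phi_{s^2})^2}{\phi_{s^2}}\lesssim\frac\varrho p .
\]
Taylor expansion in the variance gives $|f_Z-\bar f|\lesssim p^{-1}\sup_{|k-\tau|\le1/2}|c_4(k)|$ on all of $\R$. The supremum is square integrable against $1/\bar f$, so $W_2^2(F_Z,\bar f)\lesssim p^{-2}$ by (F2). Lemmas~\ref{order} and~\ref{boot} and the triangle inequality now give $|d|^2\lesssim n\varrho/p$.

Finally, $d^\perp$ is a combination, with bounded coefficients, of the centered versions of $w^{(0)}$ and $z$. Both are monotone in $z$ and have range $O_P(T)$. This completes \eqref{rates}.

\subsection{Proof of part (i)}

For $1/3<\gamma<1$, the quantity $n\varrho^2/p\le2(n/p^3+p/n)$ is at most $n^{-4\iota}$ for some $\iota>0$. Take $b=n^{1+\iota}\varrho/p$. Then $b\ge n^\iota$ and $b\sqrt h\le Cn^{-\iota}$, so Lemma~\ref{key} applies. With \eqref{rates}, it gives
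\[
|Hd^\perp|\lesssim(n\varrho^2/p)^{1/2}+n^{-\iota/2}+n^{-\iota}.
\]
Also $|d|^2/\sqrt n\lesssim\sqrt n/p^2+n^{-1/2}$. All these bounds decay polynomially. Lemmas~\ref{tvlem} and~\ref{linear} give $\tv{\Pi_{w^{(0)}}-\Pi_z}=o_P(1)$, and averaging over the Dirichlet weights proves (i).

\subsection{Proof of part (ii)}

Now $\gamma<1/3$, so $|d|\lesssim\sqrt n/p$. We have $\|X^\top X/n-I\|_F=O_P(p/\sqrt n)=o_P(1)$. Hence, at a cost of $o(1)$ in total variation, we may generate the data with $\theta\sim N(0,\tau I/p)$ independent of $X^0$. Write $\Theta_l=\sum_j\theta_j^l$. Then $p\Theta_3$ converges in law to $N(0,15\tau^3)$, $p\Theta_4\to3\tau^2$ in probability, and $\sum_j|\theta_j|^l=O_P(p^{1-l/2})$.

Adding a constant to $z$ changes neither $d^\perp$ nor $\Pi_z$. We may therefore take $z_i=x_i^\top\theta+\epsilon_i$, so that the pairs $(x_i,z_i)$ are i.i.d.\ given $\theta$. Let $f$ be the density of $z_i$ given $\theta$, and let $v=1+|\theta|^2$. We will exhibit a displacement along $Xq$, where $q=(\theta_1^2,\ldots,\theta_p^2)$.

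\emph{The sampler removes the latent skewness.} We have $\sum_i(z_i^c)^3=n\kappa_3\Theta_3+O_P(\sqrt n)$. By Lemma~\ref{boot}, the corresponding sum for $w^{(0)}$ is $O_P(\sqrt n)$. Cube and sum the entries in
\[
s(1+\tau)^{-1/2}(w^{(0)})^c=(1+\alpha)z^c+d^\perp,\qquad\alpha=o_P(1).
\]
The terms of degree two and three in $d^\perp$ are $\lesssim n/p^2$ by \eqref{rates}. Since $d^\perp$ is orthogonal to $\one$ and $z$, we obtain
\begin{equation}\label{skew}
\sum_iz_i^2d_i^\perp=-\tfrac13n\kappa_3\Theta_3+o_P(n/p).
\end{equation}

\emph{The inverse regression is curved along $q$.} Expectations here are conditional on $\theta$, and $x$ is a generic row with coordinates $x_{(j)}$. Taylor expansion in $x_{(j)}$ gives, for $l=0,1$,
\begin{equation}\label{stein}
\E\{x_{(j)}\phi^{(l)}(t-x^\top\theta)\}=-\theta_jf^{(l+1)}(t)+\tfrac12\kappa_3\theta_j^2f^{(l+2)}(t)+|\theta_j|^3r_{jl}(t).
\end{equation}
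To bound the remainder, put $U=t-x^\top\theta+\theta_jx_{(j)}$. With probability tending to one, $\theta$ is such that $|\theta_jx_{(j)}|\le1$ for all $j$. Then $|r_{jl}(t)|\le C\,\E\sup_{|u|\le1}|\phi^{(l+3)}(U+u)|$, while $f(t)\ge c\,\E\phi(U)$ by Jensen's inequality. Cauchy--Schwarz gives
\[
\int\frac{r_{jl}^2}f\le C\int\frac{\sup_{|u|\le1}\phi^{(l+3)}(t+u)^2}{\phi(t)}\,dt\le C .
\]
In the same way, $\int(f^{(l)})^2/f\le C$ for $l\le3$.

Multiply \eqref{stein} by $\theta_j$, sum over $j$, and use $\E\{x^\top\theta\,\phi(t-x^\top\theta)\}=tf+f'$. This shows that $tf+vf'$ and $f+tf'+vf''$ have norm $O_P(p^{-1/2})$ in $L^2(1/f)$. Evaluated at $z_1,\ldots,z_n$, the functions $f'/f+t/v$ and $f''/f-(t^2-v)/v^2$ therefore give vectors of norm $\lesssim\sqrt{n/p}$.

Next multiply \eqref{stein}, with $l=0$, by $\theta_j^2$ and sum. For $k(t)=\E(x^\top q\mid z=t)$, this gives
\[
k=-\Theta_3f'/f+\tfrac12\kappa_3\Theta_4f''/f+O_P(p^{-3/2})\quad\text{in }L^2(f).
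\]
So $k(z_i)$ equals $\kappa_3\Theta_4z_i^2/(2v^2)$ plus an affine function of $z_i$, up to a vector of norm $\lesssim\sqrt n\,p^{-3/2}$. By \eqref{skew} and $|d^\perp|\lesssim\sqrt n/p$,
\begin{equation}\label{signal}
\sum_ik(z_i)d_i^\perp=-\frac{n\kappa_3^2\Theta_3\Theta_4}{6v^2}+o_P(n/p^2).
\end{equation}

\emph{Separation of the posteriors.} Given $\theta$ and $z$, the variables $x_i^\top q-k(z_i)$ are independent and centered. By Kolmogorov's inequality, their partial sums in increasing order of $z_i$ are uniformly $O_P(\sqrt n|q|)=O_P(\sqrt{n/p})$. Summation by parts and \eqref{rates} give
\[
\Big|\sum_i\{x_i^\top q-k(z_i)\}d_i^\perp\Big|\lesssim\sqrt{n/p}.
\]
This is polynomially smaller than $n/p^2$, because $\gamma<1/3$. Hence $\langle Xq,d^\perp\rangle$ also has the expansion \eqref{signal}. Since $\kappa_3\ne0$ and $|Xq|=O_P(\sqrt{n/p})$,
\[
\sqrt{n/p^3}\lesssim|\langle Xq,d^\perp\rangle|/|Xq| .
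\]

Let $e$ be the unit vector along $M_z^{-1}Xq$. It does not depend on the Dirichlet weights, and $|\langle e,M_zHd^\perp\rangle|\ge|\langle Xq,d^\perp\rangle|/|Xq|$. The remainders in Lemma~\ref{linear} and \eqref{means} are $\lesssim\sqrt n/p^2+n^{-1/2}$. Consequently
\[
\sqrt{n/p^3}\lesssim|\langle e,\bar\mu(w^{(0)})-\bar\mu(z)\rangle| .
\]
The posterior covariances are bounded by Lemma~\ref{tvlem}. By Chebyshev's inequality, the set
\[
\{\theta^*:|\langle e,X\theta^*-\bar\mu(z)\rangle|\le\log n\}
\]
has probability $1-o_P(1)$ under $\Pi_z$ and $o_P(1)$ under $\Pi_{w^{(0)}}$. It does not depend on the Dirichlet weights, so it also has probability $o_P(1)$ under $Q_0$. This proves (ii). \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bickel, P. J. and Doksum, K. A. (1981). An analysis of transformations revisited. \emph{J. Amer. Statist. Assoc.}, 76.
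\item Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In \emph{Festschrift for Lucien Le Cam}. Springer.
\item Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.}, 261.
\item Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. \emph{J. Roy. Statist. Soc. B}, 26.
\item Box, G. E. P. and Cox, D. R. (1982). An analysis of transformations revisited, rebutted. \emph{J. Amer. Statist. Assoc.}, 77.
\item Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth.
\item Chen, G., Lockhart, R. A. and Stephens, M. A. (2002). Box--Cox transformations in linear models: large sample theory and tests of normality. \emph{Canad. J. Statist.}, 30.
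\item Cuzick, J. (1988). Rank regression. \emph{Ann. Statist.}, 16.
\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 12.
\item Doksum, K. A. (1987). An extension of partial likelihood methods for proportional hazard models to general transformation models. \emph{Ann. Statist.}, 15.
\item Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97.
\item Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Ann. Statist.}, 21.
\item Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.
\item Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. \emph{Bernoulli}, 20.
\item Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli}, 3.
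\item Klartag, B. and Sodin, S. (2012). Variations on the Berry--Esseen theorem. \emph{Theory Probab. Appl.}, 56.
\item Kowal, D. R. and Wu, B. (2025). Monte Carlo inference for semiparametric Bayesian regression. \emph{J. Amer. Statist. Assoc.}, 120. arXiv:2306.05498.
\item Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. \emph{Ann. Statist.}, 41.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.}, 86.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.}, 17.
\item Mai, Q., He, D. and Zou, H. (2023). Coordinatewise Gaussianization: theories and applications. \emph{J. Amer. Statist. Assoc.}, 118.
\item Pettitt, A. N. (1982). Inference for the linear model using a likelihood based on ranks. \emph{J. Roy. Statist. Soc. B}, 44.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6.
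\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}

\end{document}
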